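# On-Line Preemptive Scheduling of Unrelated Parallel Processors to Minimize Maximum Weighted Flow Time

Claude

*Autonomous unpublished manuscript*

## Abstract

It is shown that jobs arriving over time can be scheduled on-line on $m$ unrelated processors, running at any fixed speed $s>1$, so that the maximum weighted flow time is within a factor $O(\log m)$ of the optimum at unit speed. The factor depends neither on the number of jobs nor on their weights, and no job is moved between processors. For $1<s<2$ the order $\log m$ is best possible. More generally, for each positive integer $k$, a factor $o((\log m)^{1/k})$ is attainable at every fixed speed above $k+1$, when jobs may be moved, and at no fixed speed below $k+1$.

## 1. Introduction

The subject of this paper is the preemptive scheduling of unrelated parallel processors when jobs arrive over time and differ in urgency. If all jobs are known in advance, optimal schedules can be found by the linear programming method of Lawler and Labetoulle [8]. We ask how much is lost when they are not. We show that a slight increase in speed keeps the loss logarithmic in the number of processors, and that this order cannot be improved unless the speed is at least doubled.

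There are $m\ge2$ processors and $n$ jobs. Job $j$ has a release date $r_j\ge0$, a weight $w_j>0$, and processing times $p_{ij}\in(0,\infty]$, at least one of them finite. On processors of *speed* $s$, the job is complete when the times $t_{ij}$ spent on it satisfy
$$\sum_i s\,t_{ij}/p_{ij}=1.$$
At any moment each processor serves at most one job, and each job occupies at most one processor. Jobs may be interrupted and moved without penalty. An *on-line* algorithm learns of job $j$, and of all its data, at time $r_j$.

With $C_j$ denoting the completion time of job $j$, the objective is the maximum weighted flow time,
$$W=\max_j\ w_j(C_j-r_j).$$
The choice $w_j=1/\min_i p_{ij}$ gives the *maximum stretch*. If there are due dates $d_j$ and we put $w_j=1/(d_j-r_j)$, then $W\le1$ means that no job is late.

Let $W^*$ be the optimum at unit speed, with all jobs known in advance and with interruptions and moves allowed. Following Kalyanasundaram and Pruhs [7], we give the on-line algorithm faster processors. It has *ratio* $R$ if $W\le RW^*$ for every instance. Let $R(m,s)$ be the infimum of the ratios attainable at speed $s$. We shall prove the following, for fixed $s$ and fixed integer $k\ge1$, as $m$ grows:
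$$R(m,s)=O(\log m)\qquad\text{if }s>1, \tag{1.1}$$
$$R(m,s)\le(\log m)^{1/(s-1)}(\log\log m)^{O(1)}\qquad\text{if }s>2, \tag{1.2}$$
$$R(m,s)=\Omega\big((\log m)^{1/k}\big)\qquad\text{if }s<k+1. \tag{1.3}$$
The algorithms are deterministic. The one for (1.1) never moves a job and makes fewer than $n$ preemptions. The lower bound also holds for randomized algorithms and for maximum stretch. For $s\ge2$ these results leave the exponent of $\log m$ between $1/\lfloor s\rfloor$ and $1/(s-1)$; we have not determined it exactly.

These results may be compared with those for more special processors. At unit speed no constant ratio is possible, even on one processor [4]. At speed $1+\varepsilon$, Chekuri and Moseley [5] obtained ratio $O(1/\varepsilon)$ for the due date version on identical processors. Anand, Bringmann, Friedrich, Garg and Kumar [1] obtained $O(\varepsilon^{-3})$ for uniform processors, and $2/\varepsilon$ for unrelated processors when all weights are equal. If each job has one processing time and a set of admissible processors, a constant ratio becomes possible when some jobs may be rejected [6]. For unrelated processors and arbitrary weights, we know of no earlier upper bound in terms of $m$ alone, at any constant speed.

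A lower bound of $\Omega(\log m)$ for our problem is stated in [1], for every constant speed. For $s<2$ our results agree with that statement and show it to be tight. For $s>2$ the stated order of growth is incompatible with (1.2). For $s>3$ it fails even for algorithms which never move a job (Theorem 6). The qualitative conclusion of [1], that no constant speed gives a constant ratio, is confirmed by (1.3). We have not traced the discrepancy to a particular step of [1], and none of our proofs depends on that paper.

Our algorithms collect jobs into batches, as is done in [1] for equal weights. Each batch is assigned by a linear program with costs of processing, of the kind introduced in [8, Section 6]. The costs grow exponentially with the load, as in the on-line load balancing of Aspnes et al. [2]. The difficulty is that unboundedly many time scales compete for the same processors, so that no fixed loss per scale can be afforded. The main new step is a way of combining the costs of different scales which avoids such a loss.

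The linear program is formulated in Section 2, and its costs are constructed in Section 3. The bounds (1.1), (1.2) and (1.3) are proved in Sections 4, 5 and 6. Our concern is with the lack of information about the future, and we do not analyze running times.

## 2. Linear Programming Formulation for a Batch

Fix $\varepsilon$ such that $1/\varepsilon$ is an integer, at least 20, and put $\rho=5/\varepsilon^3$.

At each release date, let $F$ be the least integral power of 2 for which the jobs released so far can be scheduled at unit speed with $C_j\le r_j+F/w_j$. This can be tested as in [8, Section 5], with a period between each two consecutive release dates or deadlines. The estimate $F$ never decreases, and its final value $F^*$ is less than $2W^*$.

The jobs released while $F$ has a given value form a *phase*. Each phase is handled by its own copy of the procedure below, which runs until all jobs of the phase are assigned. We consider a single phase until further notice.

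For each integer $h$ let $u_h=F\rho^h$. The intervals $[au_h,(a+1)u_h)$, $a=0,1,\dots$, are the *cells of level* $h$. Each is the union of $\rho$ cells of level $h-1$. Let $h_j$ be the least integer with $\rho^{h_j}\ge1/(\varepsilon^2w_j)$. This integer does not depend on $F$, and
$$F/w_j\le\varepsilon^2u_{h_j},\qquad w_j\rho^{h_j}<\rho/\varepsilon^2. \tag{2.1}$$

When job $j$ is released, it is cut into $N$ equal *items*, which are given distinct levels, all at least $h_j$. For the proof of (1.1) we need only $N=1$, with the whole job at level $h_j$. An item $q$ of job $j$ has release date $r_j$, and its *size* on processor $i$ is $p_{iq}=p_{ij}/N$.

Processor $i$ is *eligible* for the items of job $j$ if $p_{ij}\le F/(\varepsilon w_j)$. By (2.1), an item of level $h$ has size at most $\varepsilon u_h/N$ on an eligible processor. The *batch* of a cell of level $h$ consists of the items of level $h$ released in that cell.

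The next lemma supplies an assignment against which ours will be measured. It is not known to the algorithm. The removal of slow processors in its proof is the filtering device of Lin and Vitter [9].

**Lemma 1.** There is a fractional assignment of the items to eligible processors with the following property. For every cell $J$, of level $h$, the items of level at most $h$ released in $J$ place a load of at most $(1+2\varepsilon)u_h$ on each processor. The batch of $J$ places a load of at most $(1+2\varepsilon)u_h/N$ on each processor.

*Proof.* Take a unit-speed schedule of the phase with $C_j\le r_j+F/w_j$, in which processor $i$ spends time $t_{ij}$ on job $j$. Since $\sum_it_{ij}\le F/w_j$, ineligible processors perform at most a fraction $\varepsilon$ of job $j$. Discard this part and scale up the other fractions $t_{ij}/p_{ij}$, by a factor at most $1/(1-\varepsilon)$, so that they sum to 1. Use these fractions for every item of the job.

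By (2.1), the jobs released in $J$ with $h_j\le h$ are all processed within an interval of length $(1+\varepsilon^2)u_h$. After scaling, their load on any processor is at most
$$\frac{1+\varepsilon^2}{1-\varepsilon}\,u_h\le(1+2\varepsilon)u_h .$$
The batch of $J$ contains at most a fraction $1/N$ of each of these jobs. Q.E.D.

At the end of a cell of level $h$ its batch is known. Given costs $c_i\ge0$ per unit of processing, we then solve the following problem, with a variable for each item $q$ of the batch and each eligible processor $i$:
$$\text{minimize}\quad\sum_i\sum_q c_i\,p_{iq}x_{iq}$$
subject to
$$\sum_i x_{iq}=1,\qquad\sum_q p_{iq}x_{iq}\le(1+2\varepsilon)u_h/N,\qquad x_{iq}\ge0 .$$
By Lemma 1 the problem is feasible.

We now use the rounding theorem of Shmoys and Tardos [10]. It states that any feasible solution of such a problem can be converted to an integral assignment of no greater cost, in which each processor exceeds its capacity by at most the largest eligible size.

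Let $a_i$ be the load that the rounded optimal solution places on processor $i$. Let $o_i$ be the load placed there by the same batch in Lemma 1. Then
$$a_i\le(1+3\varepsilon)u_h/N\le2u_h, \tag{2.2}$$
$$\sum_ic_ia_i\le\sum_ic_io_i. \tag{2.3}$$

## 3. Construction of the Costs

Put
$$\delta=\varepsilon/m,\qquad\gamma=1+4\varepsilon,\qquad\theta=1+6\varepsilon .$$
For each processor $i$ and level $h$ we keep a *multiplier* $y_{ih}$, initially zero. Let
$$Y_h=\sum_iy_{ih},\qquad\nu_h=\prod_{g>h}(1+Y_g). \tag{3.1}$$

Each cell is *closed* when it ends. Cells ending together are closed in order of increasing level. The closing of a cell of level $h$ has two steps.

*Assignment step.* Assign the batch, which may be empty, as in Section 2, with costs
$$c_i=\delta\nu_h+\sum_{g\ge h}\nu_g\,y_{ig}. \tag{3.2}$$
Then, for every $i$, set
$$y_{ih}\leftarrow y_{ih}+(y_{ih}+\delta)\,\frac{\varepsilon a_i}{u_h},\qquad
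y_{ig}\leftarrow y_{ig}\Big(1+\frac{\varepsilon a_i}{u_g}\Big)\quad(g>h). \tag{3.3}$$

*Discount step.* Multiply every $y_{ih}$ by $1-\varepsilon\theta$.

The multipliers of a level remain zero until an item of that level is assigned. Hence the sums and products above are finite, and the algorithm need not know which levels will occur. In the analysis we confine attention to a finite range of levels containing all the items.

For example, suppose that level 3 is the highest in use, with $Y_3=4$ and $Y_2=1$. Then $\nu_3=1$, $\nu_2=5$ and $\nu_1=10$. A batch of level 1 is assigned with costs
$$c_i=10(\delta+y_{i1})+5y_{i2}+y_{i3}.$$
Summed over $i$, the last two terms amount to 9, which is less than $\nu_1$. In general, the factor $\nu_h$ lets multipliers of moderate size at level $h$ compete with all the higher levels together. Also, by (3.3), the term $\delta$ enters a multiplier only in proportion to the work actually assigned at its level. These two features remove the dependence on the number of levels.

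**Lemma 2.** At all times, $Y_h\le3/\varepsilon$ for every $h$.

*Proof.* We use induction on the steps, proving also that $Y_h\le2/\varepsilon$ after each discount of level $h$. Suppose that both assertions hold until just before some assignment step. By (2.2) and (3.3), that step increases any $Y_g$ by at most $2\varepsilon Y_g+2\varepsilon^2$. Thus $Y_g\le4/\varepsilon$ for all $g$, up to and including the step in question. The estimates below refer to this period.

Write $z_{ig}=\nu_gy_{ig}$ and $Z_g=\nu_gY_g$. Since $Z_g=\nu_{g-1}-\nu_g$,
$$\nu_h=1+\sum_{g>h}Z_g. \tag{3.4}$$
We shall follow the quantity $\Phi=\sum_gu_gZ_g$. Define $L_g=0$ at the lowest level, and
$$L_{g+1}=u_gY_g+(1+Y_g)L_g. \tag{3.5}$$
Then, for every $h$,
$$\Phi=\sum_{g>h}u_gZ_g+\nu_hL_{h+1}. \tag{3.6}$$
If $L_g\le\varepsilon^2u_g$, then (3.5) gives $L_{g+1}\le(5/\varepsilon)u_g=\varepsilon^2u_{g+1}$. Hence
$$L_g\le\varepsilon^2u_g\quad\text{for all }g. \tag{3.7}$$
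By (3.5) and (3.6), $\Phi$ is an affine function of each single $Y_g$, with slope $\nu_g(u_g+L_g)$.

*The effect of one step.* A discount of level $g$ lowers $\Phi$ by at least $\varepsilon\theta u_gZ_g$, where $Z_g$ is taken just before the discount.

For an assignment step of level $f$, make the changes (3.3) one level at a time, in increasing order. When $Y_g$ is changed, $\nu_g$ still has its old value. By (3.7), (3.2) and (2.3), the increase in $\Phi$ is at most
$$(1+\varepsilon^2)\sum_{g\ge f}\nu_gu_g\,\Delta Y_g
=(1+\varepsilon^2)\,\varepsilon\sum_ic_ia_i
\le(1+\varepsilon^2)\,\varepsilon\sum_ic_io_i .$$
By (3.4), $c_i\le\delta+\sum_{g\ge f}(z_{ig}+\delta Z_g)$. The increase is therefore covered by a *charge* of
$$(1+\varepsilon^2)\,\varepsilon\sum_io_i(z_{ig}+\delta Z_g)$$
to each level $g\ge f$, together with a *residual charge* of $(1+\varepsilon^2)\varepsilon\delta\sum_io_i$.

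*The charges within a cell.* The closings of the cells contained in a cell $J'$, ending with that of $J'$ itself, are consecutive. Call them the *life* of $J'$.

Let $J'$ have level $f\le g$. During its life, before its own discount, there is no discount of level $g$ or higher. So no $z_{ig}$ decreases during this time. By Lemma 1, the loads $o_i$ of these steps total at most $(1+2\varepsilon)u_f$ for each $i$. Also $m\delta=\varepsilon$, and $(1+\varepsilon^2)(1+2\varepsilon)(1+\varepsilon)\le\gamma$. It follows that the charges to level $g$, from the beginning of the life of $J'$ until any moment $t$ before its discount, total at most
$$\varepsilon\gamma\,u_fZ_g(t). \tag{3.8}$$

*Completion of the induction.* Let $t$ be the moment just after the assignment step in question. Levels below that of the step are unchanged. Let $h$ be any other level, let $J$ be the cell of level $h$ whose life contains the step, and let $t_0$ be the beginning of this life. We add up the charges between $t_0$ and $t$.

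For $g\le h$, group the charges to level $g$ by cells of level $g$. By (3.8), and since $\theta>\gamma$, the charges in a cell already closed are paid for by its discount. At most one cell of level $g$ is in progress, and it contributes at most $\varepsilon\gamma u_gZ_g(t)$.

For $g>h$, the charges total at most $\varepsilon\gamma u_hZ_g(t)$, by (3.8) applied to $J$. The residual charges total at most $\varepsilon\gamma u_h$. Using (3.4) and (3.6), we obtain
$$\Phi(t)-\Phi(t_0)\le\varepsilon\gamma\,\nu_h(t)\big(L_{h+1}(t)+u_h\big).$$
The sum over $g>h$ in (3.6) has not decreased since $t_0$, and neither has $\nu_h$. Division by $\nu_h(t)$ therefore gives
$$(1-\varepsilon\gamma)L_{h+1}(t)\le L_{h+1}(t_0)+\varepsilon\gamma u_h .$$

Now $Y_h(t_0)\le2/\varepsilon$, because $Y_h(t_0)$ is either zero or the value left by the preceding discount of level $h$. By (3.5) and (3.7),
$$(1-\varepsilon\gamma)Y_h(t)\le(1+\varepsilon^2)Y_h(t_0)+\varepsilon^2+\varepsilon\gamma\le\frac2\varepsilon(1+2\varepsilon^2).$$
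Since $\varepsilon\le1/20$, this implies $Y_h(t)\le3/\varepsilon$. If the next step is the discount of level $h$, then the inequality
$$\frac{1-\varepsilon\theta}{1-\varepsilon\gamma}\le1-2\varepsilon^2$$
shows that it leaves $Y_h\le2/\varepsilon$. Q.E.D.

## 4. Bounding the Flow Times

We first convert the bound on the multipliers to a bound on the loads. Put
$$\lambda=1+10\varepsilon,\qquad\Lambda=\frac2\varepsilon\ln\frac{3m}{\varepsilon^3}.$$

**Lemma 3.** Consider the items of one phase which are released in an interval of length $\tau$ and assigned to a given processor. Those of level at most $h$ have total size at most
$$\lambda\tau+\Lambda u_h. \tag{4.1}$$
Those of level exactly $h$ have total size at most
$$(1+3\varepsilon)(\tau+2u_h)/N. \tag{4.2}$$

*Proof.* The interval is covered by consecutive cells of level $h$, of total length at most $\tau+2u_h$. So (4.2) follows from (2.2).

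For consecutive cells $J_1,\dots,J_v$ of level $h$ and a processor $i$, define the *excess* $X$ to be the load on $i$ from items of level at most $h$ released in these cells, minus $\lambda vu_h$. Let $Q_h$ be the largest excess over all such sequences and processors, or zero if none is positive. Below the lowest level in use, $Q_h=0$. We claim that
$$Q_h\le Q_{h-1}+\Big(3+\frac{\ln(3m/\varepsilon^3)}{\varepsilon(1-\varepsilon)}\Big)u_h. \tag{4.3}$$

Let $b_l$ be the load placed on $i$ by the batch of $J_l$. If $\sum_lb_l\le u_h$, then $X\le Q_{h-1}+u_h$. Otherwise let $l^*$ be the first index with $b_1+\dots+b_{l^*}>u_h$. By (2.2) this sum is at most $3u_h$.

For $l\le l^*$, the excess of $J_1,\dots,J_l$ is then at most $Q_{h-1}+3u_h$. Hence the excess of $J_{l+1},\dots,J_v$ is at least
$$X'=X-Q_{h-1}-3u_h .$$

The batch of $J_l$ adds a term $\delta\varepsilon b_l/u_h$ to $y_{ih}$. We follow this term until just before the discount of $J_v$. It undergoes $v-l$ discounts. It is also multiplied by $1+\varepsilon a_i/u_h$ for every batch of level at most $h$ in $J_{l+1},\dots,J_v$. For $\varepsilon\le1/20$ we have
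$$1+x\ge e^{(1-\varepsilon)x}\quad(0\le x\le2\varepsilon),\qquad
1-\varepsilon\theta\ge e^{-\varepsilon\theta/(1-\varepsilon\theta)}\ge e^{-(1-\varepsilon)\varepsilon\lambda}.$$
Thus for $l\le l^*$ the term is multiplied by at least $\exp\big((1-\varepsilon)\varepsilon X'/u_h\big)$. Summing over these $l$ and applying Lemma 2, we find
$$\delta\varepsilon\,\exp\big((1-\varepsilon)\varepsilon X'/u_h\big)\le3/\varepsilon .$$
This proves (4.3).

The $u_h$ form a geometric sequence with ratio $\rho\ge40000$, and $\Lambda>400$. Summation of (4.3) therefore gives $Q_h\le0.6\,\Lambda u_h$. The load in (4.1) is at most $\lambda(\tau+2u_h)+Q_h\le\lambda\tau+\Lambda u_h$. Q.E.D.

We now bring the phases together and specify the schedule. An item is *ready* when it has been assigned and all items of lower level belonging to the same job are complete. Each processor works on a ready, unfinished item of least level among those assigned to it, regardless of phase. Ties go to the item that became ready first, and then by a fixed order. Since the items of a job are performed one after another, the job never occupies two processors at once.

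Put $U_h=F^*\rho^h$. An item of level $h$ is assigned within time $U_h$ of its release. The phases occupy disjoint intervals of release dates, and their values of $F$ sum to at most $2F^*$. Consequently, a bound of the form $s'\tau+bu_h$ for each phase yields the bound $s'\tau+2bU_h$ for all phases together.

**Lemma 4.** Let $s'<s$, and fix a level $h$. Suppose that every item of level at most $h$ is ready within time $U_h$ of its release. Suppose also that those released in any interval of length $\tau$ place a load of at most $s'\tau+bU_h$ on each processor. Then at speed $s$ every item of level $h$ is complete within time
$$\frac{s+b}{s-s'}\,U_h$$
of its release.

*Proof.* Let the item be completed at time $t_1$. Let $[t_0,t_1]$ be the longest interval ending at $t_1$ throughout which its processor works on items of level at most $h$. Every item worked on in this interval became ready at or after $t_0$, and so was released in $[t_0-U_h,t_1]$. Hence
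$$s(t_1-t_0)\le s'(t_1-t_0+U_h)+bU_h .$$
The time from the release of the given item to its completion is at most $U_h+(t_1-t_0)$, which is at most $(s+b)U_h/(s-s')$. Q.E.D.

Now let $s>1$, and choose $\varepsilon$ so that $s\ge1+20\varepsilon$. Take $N=1$ and place job $j$ at level $h_j$. By (4.1), Lemma 4 applies with $s'=\lambda$ and $b=2\Lambda$. It gives
$$C_j-r_j\le\Big(1+\frac{\lambda+2\Lambda}{10\varepsilon}\Big)U_{h_j}\le\frac\Lambda\varepsilon\,U_{h_j}.$$
By (2.1), it follows that $w_j(C_j-r_j)\le2W^*\Lambda\rho/\varepsilon^3$. Each job is performed by one processor, and is interrupted only when another job becomes ready there. We have proved the following theorem.

**Theorem 5.** Let $1/\varepsilon$ be an integer, at least 20. At any speed $s\ge1+20\varepsilon$ there is a deterministic on-line algorithm for $m$ unrelated processors with ratio at most
$$20\,\varepsilon^{-7}\ln(3m/\varepsilon^3).$$
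It moves no job between processors and makes at most $n-1$ preemptions.

In particular, suppose that given due dates can all be met at unit speed. Then at any fixed speed above 1, each job can be completed on-line by time $r_j+O(\log m)(d_j-r_j)$.

## 5. Faster Processors

At higher speeds we can use (4.1) for the low levels only, and (4.2) for the levels just below the one under study.

Assume that $\varepsilon\le1/s$. Let $M$ be the least integer with $\rho^M\ge\Lambda$, so that $\rho^M<\rho\Lambda$. Suppose that at most $M'$ of any $M$ consecutive levels are in use.

Apply (4.1) at level $h-M$, and (4.2) at each level in use among $h-M+1,\dots,h$. In one phase, the items of level at most $h$ released in an interval of length $\tau$ then place a load of at most $s'\tau+4u_h$ on each processor, where
$$s'=1+10\varepsilon+(1+3\varepsilon)M'/N. \tag{5.1}$$

Suppose that $s'\le s-10\varepsilon$. With $b=8$, the factor in Lemma 4 is at most $(s+8)/(10\varepsilon)\le\rho$. We claim that every item of level $h$ is complete within time $U_{h+1}$ of its release. Indeed, if this is true of the lower levels, then every item of level at most $h$ is ready within time $U_h$, and Lemma 4 applies.

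Hence, if the highest item of job $j$ has level $h$, (2.1) gives
$$w_j(C_j-r_j)\le2\varepsilon^{-2}\rho^{\,h-h_j+2}\,W^*. \tag{5.2}$$

We apply this in two ways. First let $s>k+1$, where $k$ is a positive integer. Take $N=1$, and let the level of job $j$ be $h_j$ rounded up to a multiple of $\lceil M/k\rceil$. Then we may take $M'=k$, and (5.1) gives $s'\le s-10\varepsilon$ for a sufficiently small fixed $\varepsilon$. Moreover $h-h_j<M/k$, so that $\rho^{h-h_j}<(\rho\Lambda)^{1/k}$. From (5.2) we obtain:

**Theorem 6.** For each positive integer $k$ and each fixed $s>k+1$, there is a deterministic on-line algorithm with ratio $O((\log m)^{1/k})$ at speed $s$. It moves no job and makes at most $n-1$ preemptions.

To profit from a fractional amount of speed, we spread each job over consecutive levels. Let $s>2$, let $m$ be large, and put
$$1/\varepsilon=\lceil\ln\ln m\rceil,\qquad\alpha=\frac{1+3\varepsilon}{s-1-20\varepsilon},\qquad N=\lceil\alpha M\rceil .$$
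Give the items of job $j$ the levels $h_j,\dots,h_j+N-1$. With $M'=M$, (5.1) again gives $s'\le s-10\varepsilon$. In (5.2) we have $h-h_j<\alpha M$, so the ratio is at most
$$2\varepsilon^{-2}\rho^2(\rho\Lambda)^\alpha .$$
Here $\alpha=1/(s-1)+O(\varepsilon)$ and $(\ln m)^{O(\varepsilon)}=O(1)$. Also $\rho=O((\log\log m)^3)$ and $\Lambda=O(\log m\log\log m)$. This yields the following theorem.

**Theorem 7.** For each fixed $s>2$, there is a deterministic on-line algorithm with ratio
$$(\log m)^{1/(s-1)}(\log\log m)^{O(1)}$$
at speed $s$. Each job is moved $O(\log\log m)$ times.

## 6. A General Lower Bound

We now construct instances in which the processors of interest are eliminated step by step, and the algorithm cannot tell which one will remain. Adversaries of this kind go back to Azar, Naor and Rom [3], and are also used in [1]. Here $k+1$ streams of jobs are arranged so that each forces nearly one unit of speed from the last remaining processor.

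Fix an integer $k\ge1$ and a speed $s<k+1$. Choose an integer $K\ge2$ for which
$$\sigma=(k+1)\frac{K-1}{K+1}>s .$$
For an integer $c\ge2$, put $T=Kc^k$ and $D=(K+1)c^k$.

The processors are the $K^D$ strings of length $D$ over an alphabet of $K$ letters. A *line in direction* $e$ is a set of $K$ strings which differ only in position $e$. Choose a string $\xi$ uniformly at random. A processor *survives at time* $r$ if it agrees with $\xi$ in the first $\lfloor r\rfloor$ positions.

For $h=0,1,\dots,k$, let $\ell_h=c^{h-1}$. Jobs of class $h$ are released at every multiple $r$ of $\ell_h$ in $[0,T)$, as follows. Put
$$e=\lfloor r\rfloor+1+c^h,$$
and note that $r+c\ell_h<e\le D$. The survivors at time $r$ are partitioned into lines in direction $e$. For each such line, release $K(K-1)$ jobs of weight $1/\ell_h$. Their processing time is $\ell_h/K$ on the processors of the line and infinite elsewhere.

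We first show that $W^*\le5$ for every $\xi$. For $x\ne\xi$, let $d(x)$ be the first position in which $x$ differs from $\xi$. In a line in direction $e$, either all $K$ members have $d(x)<e$, or exactly $K-1$ members have $d(x)=e$. Divide the jobs of the line equally among these $K$ or $K-1$ members.

A processor $x$ then receives at most $\ell_h$ units of work from each release of class $h$. It receives work only if $\lfloor r\rfloor<d(x)\le e$. This confines $r$ to a half-open interval of length $c^h+1\le2c\ell_h$. So its total work of class $h$ is at most $2c^h$.

Let each processor give priority to lower classes, and take the jobs of one class in order of release. On its own, class $h$ would have flow times at most $\ell_h$. The lower classes delay it by at most
$$2(1+c+\dots+c^{h-1})\le4\ell_h .$$
Thus $W^*\le5$.

Now consider any on-line algorithm of speed $s$, possibly randomized. Let $\pi$ be the probability that it achieves $W\le c$. Fix a release $(r,h)$, and consider the jobs of the line in direction $e$ through $\xi$. If $W\le c$, all $(K-1)\ell_h$ units of their work are performed before time $e$.

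Condition on the random choices of the algorithm and on all positions of $\xi$ except position $e$. This determines the line. It also determines everything that the algorithm does before time $e$, since no job released before then depends on position $e$. But $\xi$ is still equally likely to be any member of the line. Therefore the expected work performed on these jobs by processor $\xi$ before time $e$ is at least
$$\pi(K-1)\ell_h/K .$$

There are $T/\ell_h$ releases of class $h$, and processor $\xi$ can perform at most $sD$ units of work by time $D$. Summing over all releases, we obtain
$$\pi(k+1)T\,\frac{K-1}{K}\le sD,$$
that is, $\pi\le s/\sigma$. So for some $\xi$ the expected value of $W$ is at least $(1-s/\sigma)c$.

Given a large $m$, take the largest $c$ with $K^{(K+1)c^k}\le m$, and leave any further processors unused. Then $c=\Omega((\log m)^{1/k})$. The weight of every job is $1/K$ times the reciprocal of its processing time, so the argument also applies to maximum stretch. This proves:

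**Theorem 8.** For each positive integer $k$ and each fixed speed $s<k+1$, every on-line algorithm has ratio $\Omega((\log m)^{1/k})$. This holds even for the expected value achieved by a randomized algorithm, when the objective is maximum stretch and each job has a single finite processing time.

Theorems 5, 7 and 8 together give the result stated in the abstract.

**Corollary 9.** For each fixed $s$ with $1<s<2$, we have $R(m,s)=\Theta(\log m)$. For each positive integer $k$, the relation $R(m,s)=o((\log m)^{1/k})$ holds for every fixed $s>k+1$ and for no fixed $s<k+1$.

We do not know whether, for $s\ge2$, the exponent of $\log m$ decreases continuously with the speed or drops only at the integers.
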